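# Fast Rates of Curve Estimators and Almost Lipschitz Occupation Densities for Time-Changed Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a scalar ergodic diffusion observed up to time $t$, the kernel estimator with bandwidth $h$ of the $m$-th derivative of the invariant density has rate $(th^{2m-1})^{1/2}$. Under an integrability condition from that theory, we show that an adapted change of speed, by a factor arbitrarily close to 1, raises the rate on a given compact interval to $th^{m-1}$, up to logarithms. The process remains stationary with the same density, and its occupation density on that interval becomes Hölder continuous of every order below 1. Conversely, consider Itô processes with this marginal law, locally bounded drift, and volatility locally bounded away from zero and infinity. None has a faster rate, and none has a Lipschitz occupation density on an interval it has covered. For $m\ge2$ and a change of speed tuned to the bandwidth, the upper and lower bounds agree up to constants.

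*2000 Mathematics Subject Classification:* 60J55, 60J60, 62G20.

*Keywords and Phrases:* Ergodic diffusions, time change, occupation density, nonparametric estimation, rate of convergence.

## 1 Introduction

Let $Z$ be a stationary, ergodic solution of the stochastic differential equation

$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t, \tag{1.1}$$

with invariant measure $\mu$ and invariant density $f$. For any process $X$ with marginal density $f$, the derivative $f^{(m)}$ can be estimated by

$$\hat f^{(m)}_{t,h}(x)=\frac1{th^{m+1}}\int_0^tK^{(m)}\Big(\frac{x-X_s}{h}\Big)\,ds, \tag{1.2}$$

where $K$ is a kernel and $h$ a bandwidth. For $X=Z$ and $m\ge1$, Van Zanten (2000) proved that this estimator is asymptotically normal with rate $(th^{2m-1})^{1/2}$. He contrasted this with the models of Lucas (1998), in which the derivative is estimated at rate $t^{1/2}$.

We ask how far the diffusion rate can be improved while the process is still driven by nondegenerate Brownian noise. It turns out to be enough to run the trajectory of $Z$ at a slightly varying speed. This gives a process

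$$dX_t=\kappa_tb(X_t)\,dt+\sqrt{\kappa_t}\,\sigma(X_t)\,dW_t,\qquad|\kappa_t-1|\le\varepsilon, \tag{1.3}$$

with $\kappa$ depending on the past. Under condition $C_2$ of section 2, for every $\varepsilon>0$ and every compact interval, we construct a stationary process of this form that has marginal density $f$ and rate $th^{m-1}$ on that interval, up to logarithms. The gain is a factor $(t/h)^{1/2}$. For $m=1$ and $f\in C^3$, the error after balancing against the bias drops from $t^{-2/5}$ to almost $t^{-1}$. We also prove that $th^{m-1}$ cannot be exceeded by any Itô process with marginal law $\mu$, locally bounded drift, and volatility locally bounded away from zero and infinity.

Behind these rates lies a statement about occupation densities. Those of $Z$ have the spatial roughness of Brownian motion, with critical Hölder exponent $1/2$. For our process the exponent on the chosen interval is 1. The lower bound shows that this is the largest possible value, and that the Lipschitz property itself always fails.

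Parametric rates for $f$ in continuous time go back to Castellana and Leadbetter (1986); see also Bosq (1997) and Kutoyants (1998). Within the diffusion model, optimal estimation of $f'$ and of the drift has been studied by Dalalyan and Kutoyants (2003) and Aeckerle-Willems and Strauch (2018). Schmisser (2013) treats derivatives for discretely observed mixing processes. Our time change depends on $f$, so it does not conflict with the minimax bounds in this literature.

The closest constructions use feedback from the occupation measure. Self-repelling diffusions (Benaïm and Gauthier (2017)) put the feedback in the drift, and Doshi, Hu and Eun (2023) use self-repulsion to reduce the variance of Markov chain samplers. An absolutely continuous change of law, however, cannot alter the almost sure regularity of an occupation density. Dwivedi et al. (2019) reduce the discrepancy of independent points by online thinning. From them we take the idea of dividing a small control budget among dyadic scales. We also use two tools from queueing theory, the stationary workload formula of Loynes (1962) and the martingale bound of Kingman (1964). We know of no earlier result on raising the Hölder exponent of an occupation density by an adapted time change.

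The following heuristic explains the rate. Measured against local time, the difference between the local times at two points at distance $h$ moves like a Brownian motion with variance of order $h$. Changing the speed at one of the points adds a restoring force of order $\varepsilon$, which keeps the difference of order $h/\varepsilon$. On the other hand, the last visit to an interval of length $h$ disturbs the occupation density by a random amount of order $h$, and this is never corrected.

Section 2 lists the assumptions and section 3 states the results. The upper bounds are proved in section 4 and the lower bounds in section 5.

## 2 Model assumptions

The coefficients $b$ and $\sigma$ are continuous on an open interval $(l,r)$, with $\sigma>0$, and (1.1) has unique strong solutions in $(l,r)$. We assume that the speed measure is finite and that the scale function $S$ maps $(l,r)$ onto $\mathbb R$. We normalize $S$ so that $S'=1/(\sigma^2f)$. The stationary solution can be defined for all real times, and it is ergodic and reversible.

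Let $F$ be the distribution function of $\mu$. For the upper bounds we use one of the two integrability conditions of Van Zanten (2000):

$$C_2:\qquad\int\Big[\frac{F(1-F)}{\sigma f}\Big]^2d\mu<\infty .$$

We fix an integer $m\ge1$, a nondegenerate compact interval $I\subset(l,r)$ and $\varepsilon\in(0,1/2]$. The density $f$ is $m$ times continuously differentiable. The kernel $K$ is an $m$ times continuously differentiable symmetric probability density on $\mathbb R$, supported in $[-1,1]$. We put $K_h=K(\cdot/h)/h$ and write $\|\cdot\|_I$ for the supremum norm on $I$.

Let $\mathcal T_\varepsilon$ be the class of stationary, ergodic processes with marginal law $\mu$ that satisfy (1.3) for some Brownian motion $W$ and some progressively measurable $\kappa$.

The lower bounds concern a larger class. An Itô process $dX_t=\beta_t\,dt+\gamma_t\,dW_t$ is called *$\lambda$-elliptic on $I$* if

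$$|\beta_t|\le\lambda\quad\text{and}\quad\lambda^{-1}\le\gamma_t^2\le\lambda\qquad\text{whenever }X_t\in I .$$

All members of $\mathcal T_\varepsilon$ have this property, with a common $\lambda$.

The *empirical density* $f_t$ is the Lebesgue density of the measure $A\mapsto t^{-1}\int_0^t1_A(X_s)\,ds$. It refers to ordinary time, not to quadratic variation. The stochastic error of (1.2) is denoted by

$$\Delta_{t,h}=\hat f^{(m)}_{t,h}-E\hat f^{(m)}_{t,h}.$$

## 3 Main results

The first theorem provides one process for all bandwidths. Put $\alpha_1=3$ and $\alpha_m=2$ for $m\ge2$.

**Theorem 3.1.** *Suppose that $C_2$ holds and let $\delta>0$. There exist $X\in\mathcal T_\varepsilon$ and $C,h_0>0$ such that for all $t>0$ and $h\le h_0$*

$$E\|f_t-f\|_I\le\frac Ct,\qquad E\|\Delta_{t,h}\|_I\le C\,\frac{\log^{\alpha_m+\delta}(1/h)}{th^{m-1}} .$$

*For every $t>0$, almost surely, $f_t$ has modulus of continuity $O(h\log^{3+\delta}(1/h))$ on $I$. Moreover, $E(\kappa_t\mid X_t)=1$.*

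The last assertion says that $b$ and $\sigma^2$ are still the conditional means of the drift and the squared volatility, given the current position. If the process may depend on the bandwidth, the bound improves.

**Theorem 3.2.** *Suppose that $C_2$ holds and that $m\ge2$. There exist $C,h_0>0$ such that for every $h\le h_0$ there is an $X\in\mathcal T_\varepsilon$ satisfying, for all $t>0$,*

$$\sup_{x\in I}E|\Delta_{t,h}(x)|\le\frac C{th^{m-1}},\qquad E\|\Delta_{t,h}\|_I\le C\,\frac{\log(1/h)}{th^{m-1}} .$$

Both of these bounds are optimal, even in probability and with arbitrary centring.

**Theorem 3.3.** *Let $m\ge1$, $\lambda\ge1$, and let $x$ be an interior point of $I$. There exist $c,h_0,t_0>0$ with the following property. If $X$ is $\lambda$-elliptic on $I$ and $X_s$ has law $\mu$ for all $s$, then for all $t\ge t_0$, $h\le h_0$ and every continuous function $\vartheta$,*

$$P\Big(|\hat f^{(m)}_{t,h}(x)-\vartheta(x)|\ge\frac1{th^{m-1}}\Big)\ge c,\qquad P\Big(\|\hat f^{(m)}_{t,h}-\vartheta\|_I\ge c\,\frac{\log(1/h)}{th^{m-1}}\Big)\ge c .$$

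The pathwise counterpart needs no assumption on the marginal laws.

**Theorem 3.4.** *Let $X$ be an Itô process in $(l,r)$ that is $\lambda$-elliptic on every compact subinterval, with $\lambda$ depending on the subinterval. Almost surely, for every $t>0$ and every nonempty open interval $U\subset X([0,t])$, no version of $f_t$ has modulus of continuity $o(h\log(1/h))$ on $U$. In particular, $f_t$ is not Lipschitz on $U$.*

Adding the bias gives the best attainable risk.

**Corollary 3.5.** *Suppose that $C_2$ holds, that $f\in C^{m+2}$ and that $f^{(m+2)}$ does not vanish identically on $I$. For a sufficiently small $h_0$, put*

$$\mathcal R_t=\inf_{X\in\mathcal T_\varepsilon}\ \inf_{h\le h_0}E\|\hat f^{(m)}_{t,h}-f^{(m)}\|_I .$$

*If $m\ge2$, then $\mathcal R_t\asymp(\log t/t)^{2/(m+1)}$ as $t\to\infty$. If $m=1$, then for each $\delta>0$ there are $c,C>0$ such that $c\,t^{-1}\log t\le\mathcal R_t\le C\,t^{-1}\log^{3+\delta}t$ for large $t$.*

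**Proof.** The mean of the estimator is $K_h*f^{(m)}$, so by Taylor's formula the norm of the bias is of exact order $h^2$. Let $h_t=(\log t/t)^{1/(m+1)}$. For $h\ge h_t$ the bias gives a lower bound of order $h_t^2$. For $h<h_t$, theorem 3.3 gives a lower bound of the same order. The upper bounds follow on taking $h=h_t$ in theorem 3.2 if $m\ge2$, and in theorem 3.1 if $m=1$. □

For the diffusion itself, balancing the bias against Van Zanten's rate gives the pointwise error $t^{-2/(2m+3)}$.

The improvement carries over to the drift estimator of Banon (1978),

$$\hat b_{t,h}=\tfrac12\sigma^2\,\hat f^{(1)}_{t,h}/\hat f^{(0)}_{t,h}+\sigma\sigma',$$

whose rate for the diffusion is $(th)^{1/2}$.

**Corollary 3.6.** *Suppose that $C_2$ holds and that $f\in C^3$, and let $\delta>0$. There is an $X\in\mathcal T_\varepsilon$ for which, with $h_t=t^{-1/2}$,*

$$\|\hat b_{t,h_t}-b\|_I=O_P\big(t^{-1}\log^{3+\delta}t\big).$$

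**Proof.** Apply theorem 3.1 with $m=1$ to a slightly larger interval. Both biases are $O(1/t)$, so the estimators of $f$ and $f'$ have uniform errors of at most the stated order. Now use $b=\frac12\sigma^2f'/f+\sigma\sigma'$ and $\inf_If>0$. □

Our bounds leave logarithmic gaps in three places: for $m=1$, for a single process serving all bandwidths, and for the modulus of continuity. We do not determine the best powers of the logarithm in these cases.

## 4 Proof of the upper bounds

We realize $Z$ as the coordinate process on $C(\mathbb R,(l,r))$, with shifts $\theta_s$, stationary law $P$ and augmented natural filtration $(\mathcal F_s)$. For a random variable $\xi$ we write $\xi_s=\xi\circ\theta_s$.

An *additive functional* is a continuous, nonnegative family $T(u,s]$, $u\le s$, that is additive over adjacent intervals, is $\mathcal F_s$-measurable, and satisfies $T(u,s]\circ\theta_v=T(u+v,s+v]$. We also view it as a measure $dT$ on the time axis. Countably many shift-invariant null sets will be discarded.

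Let $\ell^x$ be the local time of the continuous local martingale $S(Z)$ at level $S(x)$; see Revuz and Yor (1999), chapter VI. It is jointly continuous in space and time, and $d\ell^x$ is carried by $\{Z=x\}$. Our normalization of $S$ gives

$$\int_u^sg(Z_v)\,dv=\int g(x)\,\ell^x(u,s]\,\mu(dx). \tag{4.1}$$

Fix a compact interval $J\subset(l,r)$ that contains $I$ in its interior. Choose $x_*\in J$ with $E\ell^{x_*}(0,1]=1$; by (4.1), almost every point qualifies. Finally, put

$$g_0=1_{J^c}/\mu(J^c),\qquad\Gamma(u,s]=\int_u^sg_0(Z_v)\,dv .$$

We will reweight the local times in $J$ so that they all follow $\Gamma$ closely.

### 4.1 Step one

We first show how one additive functional can be reweighted to follow another.

**Lemma 4.1.** *Let $T$ and $L$ be additive functionals and $0<p<q$. Suppose that*

$$R^+=\sup_{u\le0}\{T(u,0]-qL(u,0]\},\qquad R^-=\sup_{u\le0}\{pL(u,0]-T(u,0]\}$$

*are almost surely finite. Then there are an additive functional $\Lambda$ and an $\mathcal F_0$-measurable variable $e$ such that*

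$$p\,dL\le d\Lambda\le q\,dL,\qquad\Lambda(u,s]=T(u,s]+e_s-e_u,\qquad-R^+\le e\le R^- .$$

**Proof.** Finiteness of $R^\pm$ is a shift-invariant property. Let $T(s)$ and $L(s)$ be the primitives of $dT$ and $dL$ that vanish at $0$. Define

$$V(s)=\inf_{u\le s}\{T(u)+qL(u,s]\}=T(s)-R_s^+ .$$

For $s<s'$ we have

$$0\le V(s')-V(s)\le qL(s,s'].$$

The upper bound follows by restricting the infimum for $V(s')$ to $u\le s$. For the lower bound, note that the terms with $u\le s$ do not decrease, while those with $u>s$ are at least $T(s)\ge V(s)$.

Next put

$$H(s)=\sup_{u\le s}\{V(u)+pL(u,s]\}.$$

Since $V\le T$, we have $T(s)-R^+_s\le H(s)\le T(s)+R_s^-$. Restricting the supremum to $u\le s$ gives $H(s')-H(s)\ge pL(s,s']$. The terms with $u\le s$ grow by exactly $pL(s,s']$, and for $s<u\le s'$,

$$V(u)+pL(u,s']\le V(s)+qL(s,s']\le H(s)+qL(s,s'].$$

Hence $H(s')-H(s)\le qL(s,s']$. Finally, $H(s)-T(s)=e_s$, where

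$$e=\sup_{u\le0}\{pL(u,0]-T(u,0]-R_u^+\}.$$

So we may take $\Lambda(u,s]=H(s)-H(u)$. □

The next two lemmas bound the errors in the cases we need.

**Lemma 4.2.** *There is a $c>0$ such that for distinct $x,y\in J$, $1/2\le p<q\le2$ and $z>0$,*

$$P\Big(\sup_{u\le0}\{p\ell^y(u,0]-q\ell^x(u,0]\}>z\Big)\le4\exp\Big(-\frac{c(q-p)z}{|x-y|}\Big).$$

*For $x=y$ the supremum is zero.*

**Proof.** By reversibility we may replace the intervals $(u,0]$ by $(0,s]$, $s\ge0$. Let $d=|S(x)-S(y)|$, which is at most a constant times $|x-y|$. Let $\phi$ be the continuous function with $\phi(S(y))=1$ and $\phi(S(x))=p/q$ that is affine between these points and constant on either side of them.

By the Itô–Tanaka formula, the finite variation part of $\phi(S(Z))$ is $\frac{q-p}{2qd}(\ell^x-\ell^y)$. With $\chi=(q-p)/(2pqd)$, it follows that

$$\phi(S(Z_s))\exp\big(\chi\{p\ell^y(0,s]-q\ell^x(0,s]\}\big)$$

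is a positive local martingale. It starts at a value of at most 1, and $\phi\ge1/4$. The maximal inequality therefore bounds the probability by $4e^{-\chi z}$. □

**Lemma 4.3.** *Suppose that $C_2$ holds and that $0<p<1<q$. For $T=\Gamma$ and $L=\ell^{x_*}$, the variables $R^\pm$ are integrable.*

**Proof.** Again we reverse time, and we write $\ell=\ell^{x_*}$. Define $G\ge0$ by $G(x_*)=0$ and

$$G'(x)=2S'(x)\int_x^rg_0\,d\mu\quad(x>x_*),\qquad G'(x)=-2S'(x)\int_l^xg_0\,d\mu\quad(x<x_*).$$

Then $|G'|$ is bounded by a constant times $F(1-F)/(\sigma^2f)$. So $C_2$ implies that $\int(\sigma G')^2d\mu$ is finite and, by Fubini's theorem, that $\int G\,d\mu$ is finite. The Itô–Tanaka formula gives

$$\Gamma(0,s]-\ell(0,s]=G(Z_0)-G(Z_s)+M_s,\qquad M_s=\int_0^s(\sigma G')(Z_v)\,dW_v .$$

Let $\rho_n=\inf\{s\ge0:\ell(0,s]>n\}$ for $n\ge0$, so that $Z_{\rho_n}=x_*$. Up to time $\rho_0$ the local martingale $G(Z_0)+M$ is nonnegative. Hence $E\Gamma(0,\rho_0]\le\int G\,d\mu$.

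The cycles between successive $\rho_n$ are independent and identically distributed, and $\rho_n/n\to1$. By the ergodic theorem, the increment of $\langle M\rangle$ over a cycle has mean $\int(\sigma G')^2d\mu$. Thus the variables

$$\Gamma(\rho_n,\rho_{n+1}]=1+M_{\rho_{n+1}}-M_{\rho_n}$$

have mean 1 and finite variance. Comparing each $s$ with the neighbouring $\rho_n$, we bound the two suprema by

$$\Gamma(0,\rho_0]+q+\sup_n\{\Gamma(\rho_0,\rho_n]-qn\}\quad\text{and}\quad p+\sup_n\{pn-\Gamma(\rho_0,\rho_n]\}.$$

A random walk whose steps have negative mean and finite variance has an integrable maximum (Kiefer and Wolfowitz (1956)). This proves the lemma. □

### 4.2 Step two

We now construct the time change. Let $a_0,a_1,\ldots$ be positive numbers with

$$\sum_ja_j\le\varepsilon/4,\qquad\sum_j(j+1)2^{-j}/a_j<\infty . \tag{4.2}$$

Put $\varepsilon_{-1}=\varepsilon/4$ and $\varepsilon_j=\varepsilon_{j-1}+a_j$, so that $\varepsilon_j\le\varepsilon/2$. In the rest of section 4, the constants $c$ and $C$ do not depend on the sequence $(a_j)$, except where a particular sequence has been chosen.

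Let $\varphi$ be the B-spline obtained by convolving $n=m+2$ copies of $1_{[0,1]}$, and put $\varphi_{jk}(x)=\varphi(2^jx-k)$. The function $\varphi$ is nonnegative, of class $C^m$ and supported in $[0,n]$. With $w_k=2^{1-n}\binom nk$ for $0\le k\le n$ and $w_k=0$ otherwise, we have the standard identities (Chui (1992), chapter 4)

$$\sum_k\varphi_{jk}=1,\qquad\varphi_{j-1,i}=\sum_kw_{k-2i}\varphi_{jk},\qquad\sum_iw_{k-2i}=1 . \tag{4.3}$$

At level $j\ge0$ we retain only those $k$ for which $\varphi_{jk}$ is positive somewhere in $J$, and we choose such a point $x_{jk}\in J$. At most $C2^j$ indices are retained. If $j\ge1$, $k$ is retained and $w_{k-2i}>0$, then $i$ is retained at level $j-1$ and $|x_{jk}-x_{j-1,i}|\le C2^{-j}$.

First apply lemma 4.1 with $T=\Gamma$, $L=\ell^{x_*}$ and slopes $1\pm\varepsilon_{-1}$. This gives a functional $\Lambda_*$ and an error $\xi$. By lemma 4.3, $E|\xi|\le C$.

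Then proceed recursively. Put

$$T_{0k}=\Lambda_*,\qquad T_{jk}=\sum_iw_{k-2i}\Lambda_{j-1,i}\quad(j\ge1).$$

Let $\Lambda_{jk}$ and $e^{jk}$ be given by lemma 4.1 with $T=T_{jk}$, $L=\ell^{x_{jk}}$ and slopes $1\pm\varepsilon_j$.

We must check that the lemma applies. The target $T_{jk}$ is a convex combination of boundedly many functionals. Each of them lies between $(1-\varepsilon_{j-1})\ell^y$ and $(1+\varepsilon_{j-1})\ell^y$, for some $y\in J$ with $|y-x_{jk}|\le C2^{-j}$. So $R^+$ and $R^-$ are bounded by the maximum of boundedly many suprema of the type in lemma 4.2, with $q-p=a_j$. They are therefore finite, and

$$P(|e^{jk}|>z)\le C\exp(-ca_j2^jz). \tag{4.4}$$

In particular,

$$E|e^{jk}|\le C\frac{2^{-j}}{a_j},\qquad E\max_k|e^{jk}|\le C\frac{(j+1)2^{-j}}{a_j}. \tag{4.5}$$

For $x\in J$ define $\Lambda_j^x=\sum_k\varphi_{jk}(x)\Lambda_{jk}$. By (4.3) we have $\sum_k\varphi_{jk}(x)T_{jk}=\Lambda_{j-1}^x$ for $j\ge1$. Induction gives

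$$\Lambda^x_j(u,s]=\Gamma(u,s]+\xi_s-\xi_u+\sum_{i\le j}\sum_k(e_s^{ik}-e_u^{ik})\varphi_{ik}(x). \tag{4.6}$$

By (4.2) and (4.5), the series

$$\eta(x)=\sum_{j\ge0}\sum_ke^{jk}\varphi_{jk}(x)$$

converges uniformly on $J$, almost surely and in mean. Hence (4.6) converges uniformly in $x$ for all rational $u$ and $s$. The bound $\Lambda_j^x(u,s]\le2\max_{y\in J}\ell^y(u,s]$ gives equicontinuity in time, so the convergence holds for all $u$ and $s$. It follows that the series for $\eta_s$ also converges for every $s$.

The limit $\Lambda^x$ is an additive functional, continuous in $x$, and

$$\Lambda^x(u,s]=\Gamma(u,s]+\xi_s-\xi_u+\eta_s(x)-\eta_u(x). \tag{4.7}$$

Moreover, $\sum_k\varphi_{jk}(x)\ell^{x_{jk}}(u,s]\to\ell^x(u,s]$ by continuity of local time. Therefore

$$(1-\varepsilon/2)\,d\ell^x\le d\Lambda^x\le(1+\varepsilon/2)\,d\ell^x\qquad(x\in J). \tag{4.8}$$

The new clock is

$$A(u,s]=\int_J\Lambda^x(u,s]\,\mu(dx)+\int_u^s1_{J^c}(Z_v)\,dv .$$

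By (4.1) and (4.8), $dA=\omega_s\,ds$ with $|\omega-1|\le\varepsilon/2$. We take the $\mathcal F_0$-measurable version $\omega=\liminf_{i\to\infty}iA(-1/i,0]$. Since $d\Lambda^x$ is carried by $\{Z=x\}$, every bounded measurable $g$ satisfies

$$\int_0^sg(Z_v)\,dA_v=\int_Jg(x)\Lambda^x(0,s]\,\mu(dx)+\int_0^s(g1_{J^c})(Z_v)\,dv . \tag{4.9}$$

Relation (4.7) shows that $E\Lambda^x(0,1]=1$. Taking expectations in (4.9) gives

$$E[\omega g(Z_0)]=\int g\,d\mu. \tag{4.10}$$

In particular, $dQ=\omega\,dP$ defines a probability measure.

Let $\tau$ be the inverse of $s\mapsto A(0,s]$ and put $X_t=Z_{\tau(t)}$. The maps $\theta_{\tau(t)}$ form a flow that preserves $Q$ and is ergodic. This is a classical fact (Totoki (1966)), and the proof is short. For bounded measurable $H$, the ergodic theorem gives almost surely

$$\frac1t\int_0^tH\circ\theta_{\tau(v)}\,dv=\frac1t\int_0^{\tau(t)}(H\omega)\circ\theta_s\,ds\to E_QH .$$

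The limit is unchanged when $H$ is replaced by $H\circ\theta_{\tau(t')}$, which proves invariance. It is constant, which proves ergodicity.

Under $Q$, the process $X$ is thus stationary and ergodic, and by (4.10) its marginal law is $\mu$. Since $\omega$ is $\mathcal F_0$-measurable, $Z$ still solves (1.1) under $Q$ for positive times. The time change formula then gives (1.3), with a new Brownian motion and $\kappa_t=1/\omega_{\tau(t)}$. Hence $X\in\mathcal T_\varepsilon$. Finally, $E_Q[\kappa_0g(X_0)]=\int g\,d\mu$, so $E_Q(\kappa_t\mid X_t)=1$.

### 4.3 Step three

By (4.9), the empirical density of $X$ on $J$ is $f_t(x)=f(x)\Lambda^x(0,\tau(t)]/t$. Put

$$\Psi(x)=\mu(J^c)\,\xi-\int_J\eta\,d\mu+\eta(x).$$

Relation (4.7) and the definition of $A$ give $\Lambda^x(0,s]-A(0,s]=\Psi_s(x)-\Psi_0(x)$. We obtain the exact representation

$$t(f_t-f)=f\,(\Psi_{\tau(t)}-\Psi_0)\qquad\text{on }J. \tag{4.11}$$

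Under $Q$, both $\Psi_{\tau(t)}$ and $\Psi_0$ have the law of $\Psi$, and $Q\le2P$. So it suffices to estimate $\Psi$ under $P$.

Let $h\le1/2$ be smaller than the distance from $I$ to the boundary of $J$. Then $\Delta_{t,h}=K_h^{(m)}*(f_t-f)$ on $I$. For $x\in I$ we have

$$\sum_k\big|K_h^{(m)}*(f\varphi_{jk})(x)\big|\le C\min(h^{-1},2^j)^m .$$

The bound $Ch^{-m}$ follows from $\sum_k\varphi_{jk}=1$ and $\|K_h^{(m)}\|_{L^1}\le Ch^{-m}$. The bound $C2^{jm}$ follows by moving the derivatives onto $f\varphi_{jk}$.

The part of $\Psi$ that is constant in $x$ has mean absolute value at most $C\sum_j2^{-j}/a_j$, and $K_h^{(m)}*f$ is bounded on $I$. So (4.5) and (4.11) yield

$$\sup_{x\in I}E_Q|\Delta_{t,h}(x)|\le\frac Ct\sum_{j\ge0}\frac{2^{-j}}{a_j}\min(h^{-1},2^j)^m, \tag{4.12}$$

$$E_Q\|\Delta_{t,h}\|_I\le\frac Ct\sum_{j\ge0}\frac{(j+1)2^{-j}}{a_j}\min(h^{-1},2^j)^m . \tag{4.13}$$

Let $j_h$ be the integer with $2^{-j_h-1}<h\le2^{-j_h}$.

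**Proof of theorem 3.1.** Take $a_j$ proportional to $(j+1)^{-1-\delta}$, with sum $\varepsilon/4$. The terms of the series in (4.13) with $j>j_h$ contribute $O(h^{1-m}j_h^{2+\delta})$. Those with $j\le j_h$ contribute a constant times

$$\sum_{j\le j_h}(j+1)^{2+\delta}2^{j(m-1)} .$$

This is $O(h^{1-m}j_h^{2+\delta})$ for $m\ge2$ and $O(j_h^{3+\delta})$ for $m=1$. The bound for $\|f_t-f\|_I$ follows from (4.11), because $\|\Psi\|_J$ is integrable.

By (4.4) and the Borel–Cantelli lemma, $\max_k|e^{jk}|=O((j+1)^{2+\delta}2^{-j})$ almost surely. The modulus of continuity of $\Psi$ at $h$ is therefore bounded by a random constant times

$$\sum_j(j+1)^{2+\delta}2^{-j}\min(1,2^jh)=O\big(h\log^{3+\delta}(1/h)\big).$$

Since $f$ is Lipschitz on $J$, relation (4.11) transfers this modulus to $f_t$. □

**Proof of theorem 3.2.** Take $a_j=\varepsilon2^{-|j-j_h|/2}/24$, which satisfies (4.2). Up to a constant, the $j$-th term of the series in (4.12) is at most

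$$h^{1-m}2^{-(m-3/2)(j_h-j)}\quad(j\le j_h),\qquad h^{1-m}2^{-(j-j_h)/2}\quad(j>j_h).$$

For $m\ge2$ these terms sum to $O(h^{1-m})$. With the additional factor $j+1$ of (4.13), they sum to $O(h^{1-m}j_h)$. □

## 5 Proof of the lower bounds

### 5.1 Step one

Put $\psi(y)=K^{(m)}(-y)$. This continuous function is supported in $[-1,1]$, has integral zero and is not identically zero. So it takes both signs. We write $\psi^+$ and $\psi^-$ for its positive and negative parts.

**Lemma 5.1.** *Let $B$ be a Brownian motion started at $1$ and let $\rho$ be its exit time from $(-1,3)$. There is a $C_0=C_0(\psi,\lambda)$ such that for all $R\ge1$ and either choice of sign,*

$$P\Big(B_\rho=3,\ \ \lambda^{-1}\int_0^\rho\psi^\pm(B_s)\,ds-\lambda\int_0^\rho\psi^\mp(B_s)\,ds\ge R\Big)\ge e^{-C_0R}.$$

**Proof.** Choose a nondegenerate closed interval $U\subset(-1,1)$ on which $\psi^\pm\ge c_1>0$. Put $R'=\lambda(R+2\lambda\|\psi\|_\infty)/c_1$. Consider the event that $B$ does the following, in this order:

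1. it reaches the centre of $U$ within one time unit and before $\rho$;
2. it stays in $U$ for a time $R'$;
3. it leaves $(-1,3)$ through $3$ within one more time unit.

On this event the displayed difference is at least $\lambda^{-1}c_1R'-2\lambda\|\psi\|_\infty=R$. By the strong Markov property, the event has probability at least $c_2e^{-c_3R'}$ for some $c_2,c_3>0$. □

Now let $B$ be a Brownian motion with respect to a filtration $(\mathcal G_s)$. Let $A$ be a continuous adapted process with $\lambda^{-1}ds\le dA_s\le\lambda\,ds$.

Fix a grid of mesh $2h$, and let $x_1<\cdots<x_N$ be midpoints of grid cells. Let $\rho_0$ be the first time that $B$ is on the grid. Let $\rho_{i+1}$ be the first time after $\rho_i$ that it is at a different grid point. Write $Y_i=B_{\rho_i}$ and

$$\mathcal H_i=\mathcal G_{\rho_i}\vee\sigma(Y_0,Y_1,\ldots).$$

Thus $\mathcal H_i$ reveals the whole sequence of grid points, but not how the path moves between them in the future.

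**Lemma 5.2.** *Let $\nu$ be a finite index determined by the sequence $(Y_i)$, let $z_1,\ldots,z_N$ be $\mathcal G_0$-measurable, and put*

$$D_k=z_k+\int_0^{\rho_\nu}\psi\Big(\frac{B_s-x_k}h\Big)\,dA_s .$$

*On the event $\{Y_0\le x_1+h,\ Y_\nu\ge x_N+3h\}$ we have, for $R\ge1$,*

$$P\big(\max_k|D_k|<Rh^2\,\big|\,\mathcal H_0\big)\le(1-e^{-C_0R})^N .$$

**Proof.** On this event, let $i_k$ be the last index before $\nu$ with $Y_{i_k}=x_k+h$. These indices are $\mathcal H_0$-measurable and increase strictly with $k$. We have $Y_{i_k+1}=x_k+3h$, and $B$ stays above $x_k+h$ from time $\rho_{i_k+1}$ until $\rho_\nu$. Hence

$$D_k=D_k'+\int_{\rho_{i_k}}^{\rho_{i_k+1}}\psi\Big(\frac{B_s-x_k}h\Big)\,dA_s ,$$

where $D_k'$ is $\mathcal H_{i_k}$-measurable. The variable $D_k$ itself is $\mathcal H_{i_k+1}$-measurable.

The increments of $(Y_j)$ after index $i+1$ are independent of $\mathcal G_{\rho_{i+1}}$. So given $\mathcal H_i$, the path on $[\rho_i,\rho_{i+1}]$ is a Brownian motion started at $Y_i$, stopped at the neighbouring grid points, and conditioned to end at $Y_{i+1}$.

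Apply Brownian scaling and lemma 5.1, choosing the sign of $D_k'$. The event in that lemma already includes the required endpoint, so conditioning can only increase its probability. Whatever the values of $dA$, on that event the last integral has the sign of $D_k'$ and absolute value at least $Rh^2$. Therefore

$$P(|D_k|\ge Rh^2\mid\mathcal H_{i_k})\ge e^{-C_0R}.$$

Successive conditioning completes the proof. □

### 5.2 Step two

**Proof of theorem 3.3.** Translate so that $x=0$. Choose $d>0$ with $[-5d,5d]\subset I$ and let $h\le d/4$. We work on the time window $[t-t_0,t]$, where $t_0$ is chosen below.

Define $X'$ to agree with $X$ until the earlier of $t$ and the first time from $t-t_0$ onwards at which $X\notin I$. From then on, let $X'$ have drift 0 and volatility 1. Girsanov's theorem removes the drift of $X'$ on the window. The resulting measure $\tilde P$ agrees with $P$ on the past at time $t-t_0$, and the Cauchy–Schwarz inequality gives

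$$\tilde P(\mathcal E)^2\le e^{\lambda^3t_0}P(\mathcal E)\qquad\text{for every event }\mathcal E. \tag{5.1}$$

By the Dambis–Dubins–Schwarz theorem, under $\tilde P$ we can write $X'_{t-t_0+A_s}=B_s$, with $B$ and $A$ as in section 5.1.

Use the grid $h+2h\mathbb Z$ and let $\nu$ be the first index with $|Y_\nu|\ge4d$. We make two choices of cells and of $R$.

- For the pointwise bound, take the single cell with midpoint $0$, and $R=1$.
- For the uniform bound, take all cells contained in $[-d,d]$, and $R=\log(1/h)/(2C_0)$. Then $N\ge d/(2h)$, and $R\ge1$ for small $h$.

In both cases $1-(1-e^{-C_0R})^N\ge p_0$ for some constant $p_0>0$ and all small $h$. We take

$$z_k=\int_0^{t-t_0}\psi\Big(\frac{X_s-x_k}h\Big)\,ds-th^{m+1}\vartheta(x_k).$$

Condition on the event $B_0\in[-3d,-2d]$, which has probability $\mu([-3d,-2d])>0$. By optional stopping, $Y_\nu>0$ has conditional probability at least $1/9$. The time $\rho_\nu$ precedes the exit of $B$ from $(-5d,5d)$, so its conditional mean is at most $25d^2$. Put $T=450d^2/p_0$. Lemma 5.2 and Markov's inequality show that the event

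$$\{Y_\nu>0,\ \ \max_k|D_k|\ge Rh^2,\ \ \rho_\nu\le T\}$$

has conditional probability at least $p_0/18$.

On this event $Y_\nu\in[4d,4.5d]$. By the strong Markov property, $B$ then stays in $(d,5d)$ for a further time $\lambda^2T$ with probability bounded below. Let $\mathcal E$ be the intersection of all these events. Then $\tilde P(\mathcal E)$ is bounded below uniformly in $t$, $h$, $\vartheta$ and the process.

Now put $t_0=\lambda T$. The end of the window corresponds to a Brownian time in $[T,\lambda^2T]$. On $\mathcal E$, the process $X'$ therefore stays in $I$ throughout the window, so it equals $X$ there. After Brownian time $\rho_\nu$ it does not return to the cells before time $t$. Consequently,

$$th^{m+1}\big(\hat f^{(m)}_{t,h}(x_k)-\vartheta(x_k)\big)=D_k\qquad\text{on }\mathcal E .$$

Both assertions follow from (5.1). □

**Proof of theorem 3.4.** Localize at integer times and at the exit times from an exhausting sequence of compact intervals, and remove the drift as above. It then suffices to treat $X_{A_s}=B_s$, with $B$ and $A$ as in section 5.1.

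Fix a rational $u\ge0$, dyadic rationals $y_1<y_2<y_3$ and an integer $n\ge1$. On the event $\{B_u<y_1\}$, let $\zeta_n$ be the time at which $B$ completes its $n$-th upcrossing of $[y_2,y_3]$ after $u$.

For small dyadic $h$, the three points belong to the grid $2h\mathbb Z$. So $\zeta_n$ has the form $\rho_\nu$ for the Brownian motion restarted at $u$. Apply lemma 5.2 to the cells in $[y_1,y_2]$, with $R=\log(1/h)/(2C_0)$ and with $z_k$ the contribution of the time before $u$. The probability of failure is at most $\exp(-(y_2-y_1)/(2\sqrt h))$, which is summable over dyadic $h$.

Thus, almost surely, for all these countably many choices with $B_u<y_1$ and all sufficiently small dyadic $h$,

$$\max_k\Big|\int_0^{\zeta_n}\psi\Big(\frac{B_s-x_k}h\Big)\,dA_s\Big|\ge\frac{h^2\log(1/h)}{2C_0}. \tag{5.2}$$

The same argument applies to $-B$.

Let $t$ and $U$ be as in the theorem. Choose dyadic rationals $y_1<y_2<y_3$ in $U$ that all lie on one side of $X_t$. By symmetry we may assume that $X_t>y_3$. Since $U$ lies in the range of the path, there is a rational $u$ with $A_u<t$ and $B_u<y_1$.

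Let $n\ge1$ be the number of upcrossings completed between Brownian time $u$ and the Brownian time corresponding to $t$. After $\zeta_n$, the path stays above $y_2$ until $t$. So the integrals in (5.2) equal

$$t\int\psi\Big(\frac{y-x_k}h\Big)f_t(y)\,dy .$$

Suppose that $f_t$ has modulus of continuity $w$ on $U$. Because $\int\psi=0$, each of these integrals is at most $t\|\psi\|_{L^1}h\,w(h)$ in absolute value. By (5.2), $w(h)/(h\log(1/h))$ is bounded away from zero for small dyadic $h$. □
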